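# A Stop Condition for Stochastic Convex Minimization with Unknown Noise Level and Near Insensitivity to Conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kalman-based stochastic gradient method (kSGD) has a justified stop condition and an asymptotic rate that is free of conditioning, but its theory covers only linear regression. For general convex objectives, the usual stop conditions for the optimality gap require a known radius or strong convexity constant, together with a known noise level. We give a method that requires none of these. Let $f$ be any finite convex function on $\mathbb R^n$, observed through unbiased stochastic subgradients whose noise has kurtosis at most $K$ in every direction at every point. Given $K$, $\varepsilon$, $\delta$ and a starting point, the method stops at a point that is not $\varepsilon$-optimal with probability at most $\delta$. Suppose also that the $\varepsilon$-optimal set is nonempty and bounded, and that the noise is subexponential with noise-to-signal ratio $\nu$, an affine invariant that the method is not told. Then the expected number of oracle calls is at most $n(K+\nu^2)$ times a factor polylogarithmic in $n$, $K$, $\nu$, $1/\delta$ and the inner and outer radii of that set. No Lipschitz or smoothness constant enters. For Gaussian linear regression, this is the sample size of kSGD up to logarithms. We also show that the term $n\nu^2$ is necessary and that the kurtosis bound cannot be dropped. The results concern oracle calls rather than arithmetic, and the absolute constants are large.

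## 1. Introduction

Many estimation problems ask for a minimizer of a convex expected loss

$$f(\beta)=\mathbb E[\ell(\beta;Z)],\qquad \beta\in\mathbb R^n,$$

from a stream of stochastic gradients. Patel [1] singled out two weaknesses of stochastic gradient descent (SGD) on such problems: it offers no justified way to decide when to stop, and it slows down when the objective is badly conditioned. His method, kSGD, addresses both for linear regression, and he proposed extending it to other problem classes.

Work on the first weakness has mostly relied on prior knowledge of the problem's scale. Accuracy certificates [2], validation of mirror descent [3] and confidence sequences for convex SGD [4] need a bounded region known to contain a minimizer. The sharper rules of [5] need the strong convexity constant. The stochastic results among these also need a bound on the noise. Tests for a small gradient or residual [6, 7] certify stationarity, which does not bound the optimality gap without further information.

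For the second weakness, cutting plane methods [8] depend only logarithmically on conditioning, and they tolerate noisy subgradients [9, 10]. However, they too begin with a region known to contain a minimizer, and their batch sizes are set from a known noise level. One can search over these quantities by doubling, but without a stop condition one cannot tell when the search has succeeded.

In this paper, we address both weaknesses for general convex objectives, as measured by the number of oracle calls.

1. We construct a stop condition that is valid for every finite convex function on $\mathbb R^n$, provided the gradient noise has kurtosis at most a known $K$. The noise covariance may be unknown, singular, and different at every point (Theorems 4.1 and 5.1).
2. Suppose the $\varepsilon$-optimal set contains a ball of radius $1/\kappa$ and lies within distance $\kappa$ of the starting point, and the noise is subexponential with noise-to-signal ratio $\nu$. We prove that the expected number of oracle calls is at most
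$$C\,n\,(K+\nu^2)\,\ln^8\!\big(e\,n\kappa(K+\nu^2)/\delta\big).$$
The method knows neither $\kappa$ nor $\nu$, and an affine change of variables affects only $\kappa$ (Theorem 5.1).
3. For $K\ge3$, we prove that every justified method needs order $n\nu^2\ln(1/\delta)$ calls on one fixed problem, and order $K\ln(1/\delta)$ calls on another, even when started at the minimizer (Theorem 6.1).

Several ingredients come from earlier work. Weighted sums of subgradient inequalities are the certificates of [2]. Our search routine is a soft center of gravity method [8], in the style of exponential weights [11]. The observation that a noisy cut need only be accurate in the direction of the minimizer is used in [9, 10]. A random perturbation that outweighs the noise with constant probability is familiar from Thompson sampling [12]. Random signs replace an unknown noise level in [13], and random tilts are used to find stationary points in [14]. The step we add is to steer a weighted average of stochastic subgradients onto a random target built from the observed noise. This removes the unknown distance to the minimizer from the certificate.

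In §2, we formulate the problem. In §3, we derive the method. In §4, we analyze a single attempt to stop. In §5, we state the full algorithm and the main theorem. In §6, we prove the lower bounds and compare complexities. In §7, we conclude.

## 2. The Convex Problem & Its Importance

We write $\|y\|_V^2=y^TVy$, and $C,C_0,C_1$ denote absolute constants. The objective is observed through the following oracle.

**Assumption 1.** The function $f:\mathbb R^n\to\mathbb R$ is convex. A call at $x$ returns a fresh random vector $g$ whose law depends (measurably) only on $x$, and whose mean $\bar g(x)$ lies in $\partial f(x)$. The noise is $\xi=g-\bar g(x)$.

A rare but enormous gradient can change $f$ completely without being observed, so some restriction on the noise is needed. We use one that involves no scale and no norm.

**Assumption 2.** For a known $K\ge1$, every query point and every $y\in\mathbb R^n$,
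$$\mathbb E\langle\xi,y\rangle^4\le K\big(\mathbb E\langle\xi,y\rangle^2\big)^2<\infty .$$

Fix $\varepsilon>0$, $\delta\in(0,1)$ and a starting point $\beta_0$. A method makes $\tau\le\infty$ calls and, if $\tau<\infty$, returns $\hat\beta$. We call it **justified** if
$$\mathbb P\big[\tau<\infty,\ f(\hat\beta)>\inf f+\varepsilon\big]\le\delta$$
for every problem satisfying Assumptions 1 and 2. This includes problems that have no minimizer.

The next two assumptions are used only to bound $\tau$, and their constants are not given to the method. Let $\Delta(x)=f(x)-\inf f$ and $\Omega_\varepsilon=\{x:\Delta(x)\le\varepsilon\}$.

**Assumption 3.** We have $\inf f>-\infty$. The set $\Omega_\varepsilon$ contains a Euclidean ball of radius $1/\kappa$ and lies in the ball of radius $\kappa$ about $\beta_0$.

This holds for some $\kappa\ge 1$ whenever the set of minimizers is nonempty and bounded. We fix a minimizer $\beta^*$. By convexity, for every $x$ and every $\eta>0$,
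$$\beta^*+\frac{x-\beta^*}{\max\{1,\Delta(x)/\eta\}}\in\Omega_\eta. \tag{2.1}$$

For a real random variable $X$, let $\|X\|_{\psi_1}=\inf\{s>0:\mathbb E e^{|X|/s}\le2\}$. Then $\mathbb EX^2\le2\|X\|_{\psi_1}^2$.

**Assumption 4.** For every $x\in\mathbb R^n$ and $y\in\Omega_\varepsilon$, the noise at $x$ satisfies
$$\|\langle\xi,x-y\rangle\|_{\psi_1}\le\nu\,(\Delta(x)+\varepsilon).$$

Thus $\nu$ compares the noise in the subgradient inequality with the gap that the inequality measures. Both $K$ and $\nu$ are unchanged by invertible affine changes of variables.

These assumptions cover smooth and nonsmooth problems, with bounded or unbounded gradients.

*Exact subgradients.* Here $K=1$ and $\nu=0$ for every convex $f$.

*Additive Gaussian noise with unknown covariance $\Sigma$.* Here $K=3$. If $\rho$ is the diameter of $\Omega_\varepsilon$ in $\|\cdot\|_\Sigma$, then (2.1) gives $\nu\le C\rho/\varepsilon$.

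*Linear regression.* Let $X\sim N(0,Q)$ with $Q\succ0$, let the errors be independent of $X$ and $N(0,\sigma^2)$, and use the loss $\frac12(Y-X^Tx)^2$. Then $\langle\xi,x-y\rangle$ is a centered product of two jointly Gaussian variables. Their variances are $\sigma^2+2\Delta(x)$ and $\|x-y\|_Q^2\le4(\Delta(x)+\varepsilon)$. A centered Gaussian quadratic form has kurtosis at most $15$. Hence, whatever $Q$ is,
$$K=15,\qquad \nu^2\le C(1+\sigma^2/\varepsilon). \tag{2.2}$$

*Least absolute deviations.* Let $X\sim N(0,Q)$, and let $Y$ be any integrable response. Then $g=\pm X$, so $|\mathbb E\langle g,y\rangle|\le\sqrt{2/\pi}\,\|y\|_Q$. This allows $K=160$. By (2.1), $\nu\le C\rho/\varepsilon$, where $\rho$ is the diameter of $\Omega_\varepsilon$ in $\|\cdot\|_Q$.

## 3. A Certificate & the Method

Take points $x_t$, weights $w_t\ge0$ and estimates $\tilde g_t=\bar g(x_t)+\tilde\xi_t$. For any $c$ and $z$, convexity gives
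$$
\begin{aligned}
\sum_t w_t\big(f(x_t)-f(z)\big)\le{}&\sum_t w_t\langle\tilde g_t,x_t-c\rangle-\sum_t w_t\langle\tilde\xi_t,x_t-c\rangle\\
&-\Big\langle\sum_t w_t\tilde g_t,\,z-c\Big\rangle+\sum_t w_t\langle\tilde\xi_t,z-c\rangle .
\end{aligned}\tag{3.1}
$$
The second line is usually controlled by a known bound on $\|z-c\|_2$. Suppose instead that we draw a symmetric random vector whose covariance dominates that of $\sum_t w_t\tilde\xi_t$, and then choose the points so that $\sum_t w_t\tilde g_t$ equals this vector. For any fixed $z$, however distant, the second line is then nonpositive with constant probability. The method carries out this plan.

**Parameters.** A pair $(L,b)$ of powers of two is *admissible* if
$$b\ge100KL,\qquad L\ge200+\ln(nb/\delta).$$
For such a pair, set
$$\alpha=2^{-12},\quad m=1000L,\quad J=8L,\quad T=\frac{2nL}{\alpha^6},\quad \eta=\frac{\alpha\varepsilon}{m},\quad P=\frac{\alpha^4T}{2\eta},\quad\lambda=\varepsilon e^{-3L}.$$

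**Batches.** A *batch* at $x$ consists of $b$ calls $g^1,\dots,g^b$. We record their mean $\hat g$, the vectors $d_i=(g^{2i-1}-g^{2i})/b$ for $i\le b/2$, and $V=\sum_i d_id_i^T$. The matrix $V$ is an unbiased estimate of the covariance of $\hat g$.

**The filter.** The filter receives a target $\theta\in\mathbb R^n$ and, optionally, a center $c$. Let $\mathcal R$ be the ball of radius $e^L$ about $\beta_0$, and let $W_0$ be its indicator function. Round $t=1,\dots,T$ is as follows.

1. Let $\mu$ and $\Gamma$ be the mean and covariance of the density proportional to $W_{t-1}$. Take any $x_t$ and $M_t$ with $\|x_t-\mu\|_{\Gamma^{-1}}\le\alpha/32$ and $\Gamma/2\preceq M_t\preceq2\Gamma$.
2. Draw a *steering batch* at $x_t$ with mean $\hat g_t$. Put $h_t=\hat g_t-\theta$ and
$$p_t=\min\Big\{\frac{\alpha^4}{\eta},\ \frac{\alpha^2}{\|h_t\|_{M_t}},\ \frac1{|\langle h_t,x_t-c\rangle|},\ P-\sum_{i<t}p_i\Big\}. \tag{3.2}$$
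Here $1/0=\infty$, and the third entry is omitted if there is no center.
3. With $s_t(z)=p_t\langle h_t,z-x_t\rangle$, set
$$W_t(z)=W_{t-1}(z)\exp\big(-s_t(z)-\alpha|s_t(z)|\big). \tag{3.3}$$
4. Draw a separate *audit batch* at $x_t$, giving $\tilde g_t$, $d_{t,i}$ and $V_t$.

The run ends as soon as $\sum_t p_t=P$, in which case it is *complete*. Otherwise it ends after round $T$. Its *mean point* is $\sum_t p_tx_t/\sum_t p_t$, and its *mean gradient* is $G=\sum_t p_t\tilde g_t/P$.

**Remark 1.** If $W_0$ were Gaussian and $|s_t|$ were replaced by $s_t^2$, then (3.3) would be a Kalman update, and the mean and covariance would follow the kSGD recursions. However, the square penalizes points that the subgradient strongly favors. With the absolute value, the exponent is nonnegative on the whole favored half-space, which lets us handle arbitrarily steep objectives.

**An attempt.** Run the filter with target $0$ and no center, and let $c$ be its mean point. Set $U=\lambda^2I$. Then perform *trials* $j=1,\dots,m$, each as follows.

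1. Using fresh, independent, uniform signs $\sigma_0\in\{\pm1\}^n$ and $\sigma_{t,i}\in\{\pm1\}$, set
$$\theta_1=100\Big(\lambda\sigma_0+\sum_{t,i}\sigma_{t,i}w_td_{t,i}\Big).$$
The sum runs over all audit batches of earlier trials. Given the past, $\theta_1/100$ has covariance $U$.
2. For $k=1,\dots,J$, run the filter with target $\theta_k$ and center $c$. Give its rounds the weights $w_t=2^{-k}p_t/P$. If $G_k$ is its mean gradient, set $\theta_{k+1}=2(\theta_k-G_k)$.
3. With sums over the rounds of this trial, set $\bar x_j=\sum_t w_tx_t/\sum_t w_t$ and add $\sum_t w_t^2V_t$ to $U$.

Each run corrects the error left by the previous run. By telescoping, every trial satisfies
$$\sum_t w_t\tilde g_t=\tfrac12\theta_1-2^{-J-1}\theta_{J+1}. \tag{3.4}$$
Finally, set $\hat\beta=\frac1m\sum_j\bar x_j$ and draw $L$ *closing batches* at $\hat\beta$.

**The stop condition.** The attempt *accepts* $\hat\beta$ if all of the following hold.

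- **(S1)** Every run of the filter is complete.
- **(S2)** In every trial, $\|\theta_{J+1}\|_2\le2^J\lambda$, $\ \sum_t w_t\langle\tilde g_t,x_t-c\rangle\le22\eta$, and $\sum_t w_t^2\|x_t-c\|_{V_t}^2\le\eta^2$.
- **(S3)** At the end, $\operatorname{tr}U\le e^{6L}\varepsilon^2$.
- **(S4)** For every closing batch $(\hat g,V)$ and every $j$, $\langle\hat g,\hat\beta-\bar x_j\rangle\le\varepsilon/4$ and $\|\hat\beta-\bar x_j\|_V^2\le\eta^2$.

An attempt uses at most $3mJT\le e^{2L}$ batches, and hence at most $CnL^3b$ calls.

Three questions remain. Can an attempt accept a bad point (§4.1)? Does the filter reach its target (§4.2)? How large must $L$ and $b$ be before an attempt accepts (§4.3)?

## 4. Analysis

### 4.1. Justification of the Stop Condition

The matrix $U$ need not dominate the noise of the next trial, because the noise depends on where that trial queries. However, only the single direction $z-c$ matters, and in that direction $U$ can double only a limited number of times.

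**Theorem 4.1.** *If Assumptions 1 and 2 hold and $(L,b)$ is admissible, then an attempt accepts a point with $f(\hat\beta)>\inf f+\varepsilon$ with probability at most $e^{-2L}$.*

*Proof.* Fix $z\in\mathbb R^n$ and let $y=z-c$. The vectors $y$ and $x_t-c$ and the weight $w_t$ are determined before the audit batch of round $t$ is drawn. Let $\mathcal V$ be the event that, in every round of every trial, the conditional variances of $\langle\tilde g_t,y\rangle$ and $\langle\tilde g_t,x_t-c\rangle$ are at most $4\|y\|_{V_t}^2$ and $4\|x_t-c\|_{V_t}^2$, respectively. By Lemma A.1 and $b\ge100KL$,
$$\mathbb P[\mathcal V^c]\le2e^{2L}e^{-6L}=2e^{-4L}.$$

**Many trials are lucky.** Condition on the history before trial $j$. Let $U_j$ be the current value of $U$, and let $\omega=\|y\|_{U_j}\ge\lambda\|y\|_2$. The variable $\langle\theta_1,y\rangle/100$ is a Rademacher sum with variance $\omega^2$ and fourth moment at most $3\omega^4$. By symmetry and the Paley–Zygmund inequality,
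$$\mathbb P[\langle\theta_1,y\rangle\ge50\omega]\ge3/32 .$$
Over the rounds of this trial, define the martingale sums
$$Z_1=\sum_t w_t\langle\tilde\xi_t,y\rangle,\qquad Z_2=-\sum_t w_t\langle\tilde\xi_t,x_t-c\rangle,$$
and let $v_1,v_2$ be their sums of conditional variances. Each of the events
$$\{Z_1>20\omega,\ v_1\le4\omega^2\},\qquad\{Z_2>20\eta,\ v_2\le4\eta^2\}$$
has probability at most $1/100$. To see this, stop the sum just before its accumulated variance would exceed the stated bound, and apply Chebyshev's inequality.

Call the trial *lucky* if $\langle\theta_1,y\rangle\ge50\omega$ and neither event occurs. Given the past, each trial is lucky with probability at least $0.07$. By the Azuma–Hoeffding inequality, more than $0.02m=20L$ trials are lucky, except with probability $e^{-2(0.05)^2m}=e^{-5L}$.

**One trial returns a good point.** Suppose the attempt accepts, $\mathcal V$ holds, and more than $20L$ trials are lucky. By (S3), $\|y\|_U^2$ increases from $\lambda^2\|y\|_2^2$ to at most $e^{12L}\lambda^2\|y\|_2^2$. It therefore more than doubles in fewer than $18L$ trials. So some lucky trial $j$ has $\sum_t w_t^2\|y\|_{V_t}^2\le\omega^2$.

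In this trial, $\mathcal V$ and (S2) give $v_1\le4\omega^2$ and $v_2\le4\eta^2$. Hence $Z_1\le20\omega$ and $Z_2\le20\eta$. By (3.1), (3.4) and (S2),
$$\sum_t w_t\big(f(x_t)-f(z)\big)\le22\eta+20\eta-25\omega+\tfrac12\omega+20\omega\le42\eta .$$
By (S1), $\sum_t w_t\ge1/2$. Therefore $f(\bar x_j)\le f(z)+84\eta\le f(z)+\varepsilon/2$.

**The output is nearly as good.** Condition on all trials. Let $j^*$ minimize $f(\bar x_j)$, and put $u=\hat\beta-\bar x_{j^*}$. Suppose $f(\hat\beta)>f(\bar x_{j^*})+\varepsilon/2$. Then $\langle\bar g(\hat\beta),u\rangle>\varepsilon/2$.

If the variance of $\langle\hat g,u\rangle$ in a closing batch exceeds $4\eta^2$, then (S4) has probability at most $e^{-6L}$ by Lemma A.1. Otherwise, by Chebyshev's inequality, each of the $L$ independent closing batches passes with probability at most $64\eta^2/\varepsilon^2\le e^{-4}$. In both cases (S4) has probability at most $e^{-4L}$.

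Altogether, the attempt accepts with $f(\hat\beta)>f(z)+\varepsilon$ with probability at most $3e^{-4L}+e^{-5L}\le e^{-2L}$. Letting $f(z)$ decrease to $\inf f$ along a sequence completes the proof. ∎

**Remark 2.** The proof does not use how $x_t$ and $p_t$ are computed, only that they are chosen before the audit batch. Any heuristic may replace the filter without invalidating the stop condition.

### 4.2. Behavior of the Filter

In this subsection, Assumptions 1 and 3 hold, $(L,b)$ is admissible, and $L\ge200+\ln(n\kappa)$. Write
$$\Omega=\Omega_\eta,\qquad\Omega^\circ=\beta^*+\tfrac1{10}(\Omega-\beta^*),\qquad\|\theta\|_*=\max_{u\in\Omega-\Omega}\langle\theta,u\rangle,\qquad B=\eta P=\frac{\alpha^4T}2=\frac{nL}{\alpha^2}.$$
Since $\Omega\supseteq\beta^*+(\eta/\varepsilon)(\Omega_\varepsilon-\beta^*)$, the set $\Omega^\circ$ contains a ball of radius $\alpha/(10m\kappa)\ge e^{-2L}$. Also, $\Omega+u/\alpha\subseteq\mathcal R$ for every $u\in\Omega-\Omega$.

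For one run of the filter, define
$$S(z)=\sum_t s_t(z),\qquad S_+(z)=\sum_t\max\{s_t(z),0\},\qquad A(z)=\sum_t|s_t(z)| .$$
On $\mathcal R$, the final weight function $W$ satisfies
$$\ln W=-S-\alpha A=-(1-\alpha)S-2\alpha S_+=(1-\alpha)A-2S_+. \tag{4.1}$$
Let $N_2$ and $N_3$ count the rounds in which the minimum in (3.2) is attained by its second and third entries. We write $\operatorname{avg}_E$ for the uniform average over a set $E$.

**Lemma 4.2.** *If a convex body $E\subseteq\mathcal R$ contains a ball of radius $e^{-2L}$, then*
$$\operatorname{avg}_E\ln W\le3\alpha^2B-\alpha^3N_2/24 .$$

*Proof.* Each $W_{t-1}$ is log-concave. Under the corresponding density, $s_t$ is therefore a log-concave random variable. Let $\varsigma_t$ be its standard deviation. By step 1 of the filter and (3.2), $|\mathbb Es_t|\le\alpha\varsigma_t/32$ and $\varsigma_t\le\sqrt2\alpha^2$. In the rounds counted by $N_2$, $\varsigma_t\ge\alpha^2/\sqrt2$.

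Lemma A.2 gives $\int W_t\le e^{-\alpha\varsigma_t/16}\int W_{t-1}$, so $\int W\le e^{-\alpha^3N_2/24}\operatorname{vol}\mathcal R$. Now use Jensen's inequality, $\operatorname{vol}\mathcal R\le e^{3nL}\operatorname{vol}E$, and $nL=\alpha^2B$. ∎

For a batch at $x$ with mean $\hat g$, define its *relative noise*
$$\zeta(y)=\frac{\langle\hat g-\bar g(x),\,x-y\rangle}{\Delta(x)+\eta}.$$
Let $\zeta_t$ and $\tilde\zeta_t$ be the relative noises of the steering and audit batches of round $t$, and let $a_t=p_t(\Delta(x_t)+\eta)$. The next lemma is deterministic.

**Lemma 4.3.** *Consider a run with $\|\theta\|_*\le\eta/20$ in which $\operatorname{avg}_{\Omega^\circ}|\zeta_t|\le1/10$ for all $t$.*

*(i) If the run has no center, then it is complete and its mean point lies in $\Omega$.*

*(ii) Suppose the run has a center $c\in\Omega$, that $|\zeta_t(c)|\le1/10$ for all $t$, and that*
$$\sum_t|\zeta_t(y)|\le\alpha^6T,\qquad\sum_t|\tilde\zeta_t(y)|\le\alpha^6T\qquad\text{for all }y\in\Omega. \tag{4.2}$$
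*Then the run is complete, its mean point lies in $\Omega$, and*
$$\max_t a_t\le2,\qquad\|\theta-G\|_*\le\eta/40,\qquad\sum_t p_t\langle\tilde g_t,x_t-c\rangle\le22B .$$

*Proof.* Let $y\in\Omega$. By (2.1),
$$p_t|\langle\theta,x_t-y\rangle|\le p_t\|\theta\|_*\big(\max\{1,\Delta(x_t)/\eta\}+1\big)\le a_t/10. \tag{4.3}$$
Together with the subgradient inequality, this gives
$$-s_t(y)\ge a_t\big(\tfrac9{10}-|\zeta_t(y)|\big)-p_t\big(\eta+\Delta(y)\big). \tag{4.4}$$
Since $\sum_t p_t\le P$, it follows that
$$S_+(y)\le2B+\sum_t a_t|\zeta_t(y)|. \tag{4.5}$$

**The mean point.** Let $a=\sum_t a_t$. On $\Omega^\circ$ we have $\Delta\le\eta/10$. Hence (4.4) and (4.5) give
$$\operatorname{avg}_{\Omega^\circ}(-S)\ge0.8a-1.1B,\qquad\operatorname{avg}_{\Omega^\circ}S_+\le2B+0.1a.$$
By (4.1) and Lemma 4.2,
$$0.79a+\alpha^3N_2/24\le1.11B .$$
Thus $a\le2B$ and $N_2\le14\alpha T$. If the run is complete, then by convexity its mean point has gap at most $(a-B)/P\le\eta$.

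An incomplete run has $T$ rounds, and the fourth entry of (3.2) is never attained. So at least $T-N_2-N_3$ of its rounds have $p_t=\alpha^4/\eta=2P/T$. Consequently, the run is complete whenever $N_2+N_3\le T/2$. Without a center $N_3=0$, which proves (i).

**A uniform bound on $A$.** Assume the hypotheses of (ii). By (3.2), $|s_t(c)|\le1$. So (4.4) at $y=c$ gives $0.8a_t\le1+2\alpha^4$, and hence $a_t\le2$. By (4.2),
$$\sum_t a_t|\zeta_t(y)|\le4\alpha^2B,\qquad\sum_t a_t|\tilde\zeta_t(y)|\le4\alpha^2B\qquad(y\in\Omega). \tag{4.6}$$
By (4.5), $S_+\le3B$ on $\Omega$.

Fix $y\in\Omega$. Lemma 4.2 and the last expression in (4.1) give $\operatorname{avg}_EA\le7B$ for both $E=\Omega$ and $E=(y+\Omega)/2$. Each $s_t$ is affine, so $A(y)\le2A((y+z)/2)+A(z)$. Averaging over $z\in\Omega$ yields
$$A(y)\le21B\qquad(y\in\Omega). \tag{4.7}$$
In particular $N_3\le A(c)\le21B\le\alpha T$, so the run is complete.

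**The mean gradient.** Let $H=\sum_t p_th_t$, $u\in\Omega-\Omega$ and $z\in\Omega$. By (4.7),
$$-S(z+u/\alpha)\ge-21B-\langle H,u\rangle/\alpha,\qquad A(z+u/\alpha)\le21B+42B/\alpha .$$
Lemma 4.2 with $E=\Omega+u/\alpha$ now gives $-\langle H,u\rangle\le64\alpha B$. Since $\Omega-\Omega$ is symmetric, $\|H\|_*\le64\alpha B$.

By (4.6), $\|\sum_t p_t(\tilde g_t-\hat g_t)\|_*\le16\alpha^2B$. Therefore
$$\|G-\theta\|_*\le65\alpha B/P=65\alpha\eta\le\eta/40.$$
Finally, (4.3), (4.6) and (4.7) give
$$\sum_t p_t\langle\tilde g_t,x_t-c\rangle\le A(c)+a/10+8\alpha^2B\le22B.\qquad∎$$

### 4.3. Insensitivity to Conditioning

We now show that the conditioning affects an attempt only through the requirement that $L$ exceed $\ln(n\kappa)$ by a constant.

**Theorem 4.4.** *There is an absolute constant $C_0$ with the following property. If Assumptions 1, 3 and 4 hold, $(L,b)$ is admissible, $L\ge200+\ln(n\kappa)$ and $b\ge C_0\nu^2L^4$, then an attempt accepts with probability at least $0.9$.*

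*Proof.* Let $\varrho=\alpha^7/L$. By Bernstein's inequality [16, Theorem 2.8.1], an average of $b$ independent centered variables, each of $\psi_1$ norm at most $1$, has $\psi_1$ norm at most $C/\sqrt b$. Moreover, $\Delta+\varepsilon\le(m/\alpha)(\Delta+\eta)$. So if $C_0$ is large enough, the noises $\xi^1,\dots,\xi^b$ of a batch at any $x$ satisfy
$$\Big\|\frac1b\sum_{i=1}^b\pm\langle\xi^i,x-y\rangle\Big\|_{\psi_1}\le\varrho\,(\Delta(x)+\eta) \tag{4.8}$$
for all $y\in\Omega$ and all fixed choices of signs. Taking differences, the same bound holds with $2\varrho$ in place of $\varrho$ when $x-y$ is replaced by any $u\in\Omega-\Omega$.

For each round of a trial, let $\chi_t$ be the indicator of $\{c\in\Omega,\ a_t\le2\}$. It is determined before the audit batch is drawn. We consider five events.

**(E1)** Every steering and audit batch has $\operatorname{avg}_{\Omega^\circ}|\zeta|\le3\alpha^7$. If $c\in\Omega$, every batch of every trial also has $|\zeta(c)|\le3\alpha^7$.

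By (4.8) and Jensen's inequality, each of these variables has conditional $\psi_1$ norm at most $\varrho$. So (E1) fails with probability at most $4e^{2L}e^{-3L}$.

**(E2)** In every run of every trial, $\sum_t|\zeta_t(y)-\zeta_t(y')|\le12\varrho T$ for all $y,y'\in\Omega$, and the same holds for $\tilde\zeta_t$.

**(E3)** For every trial $j$ and every run of an earlier trial, the signs of trial $j$ satisfy
$$\Big\|\sum_t\chi_tp_t\sum_i\sigma_{t,i}d_{t,i}\Big\|_*\le24\varrho T.$$

Both follow from (4.8) and Lemma A.3, after padding short runs with zeros. For (E3), first condition on the signs of trial $j$, which are independent of the earlier trials. The total failure probability of (E2) and (E3) is at most $3m^2Je^{-T}\le e^{-L}$.

**(E4)** With sums over all trials,
$$\sum_t\chi_tw_t^2\|x_t-c\|_{V_t}^2\le\eta^2,\qquad\sum_t\chi_tw_t^2\operatorname{tr}V_t\le ne^{4L}\eta^2 .$$

Since $V_t$ is unbiased, (4.8) bounds the expectation of the first sum by
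$$mT\sum_k4^{-k}\cdot\frac{8\varrho^2}{P^2}\le\alpha\eta^2.$$
Every vector of length $e^{-2L}$ lies in $\Omega-\Omega$, so the second sum has expectation at most $4ne^{4L}\alpha\eta^2$. By Markov's inequality, (E4) fails with probability at most $5\alpha$.

**(E5)** If all $\bar x_j$ lie in $\Omega$, then for every closing batch and every $j$, both $\langle\hat g-\bar g(\hat\beta),\hat\beta-\bar x_j\rangle^2$ and $\|\hat\beta-\bar x_j\|_V^2$ are at most $\eta^2$.

In that case $\hat\beta\in\Omega$, and each of these $2Lm$ variables has conditional expectation at most $8\varrho^2\eta^2$. So (E5) fails with probability at most $16Lm\varrho^2\le\alpha$.

All five events hold with probability at least $0.9$. Assume that they do. By (E1) and Lemma 4.3(i), the first run is complete and $c\in\Omega$. Then (E1) and (E2), with $y'=c$, give (4.2) for every later run, because $15\alpha^7\le\alpha^6$.

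We proceed by induction over the trials. Suppose $\chi_t=1$ in all rounds of the earlier trials. By (E3),
$$\|\theta_1\|_*\le100\Big(2\kappa\sqrt n\,\lambda+\frac{24m\varrho T}{P}\Big)=200\kappa\sqrt n\,\varepsilon e^{-3L}+4.8\cdot10^6\alpha^3\eta\le\frac\eta{20}.$$
Whenever $\|\theta_k\|_*\le\eta/20$, Lemma 4.3(ii) applies to run $k$. It gives $\chi_t=1$ in that run and $\|\theta_{k+1}\|_*\le\eta/20$. Hence Lemma 4.3(ii) applies to every run of every trial.

This proves (S1) and the second inequality in (S2), and it shows that all $\bar x_j$ lie in $\Omega$. The first inequality in (S2) holds because
$$\|\theta_{J+1}\|_2\le e^{2L}\|\theta_{J+1}\|_*\le e^{2L}\varepsilon\le2^J\lambda.$$
The third follows from (E4), as does (S3), since $\operatorname{tr}U\le n\lambda^2+ne^{4L}\eta^2\le e^{6L}\varepsilon^2$.

For (S4), note that $\hat\beta+(\hat\beta-\bar x_j)/(m-1)$ is the average of the points $\bar x_i$ with $i\ne j$, so it lies in $\Omega$. The subgradient inequality gives
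$$\langle\bar g(\hat\beta),\hat\beta-\bar x_j\rangle\le(m-1)\eta\le\alpha\varepsilon.$$
Now (S4) follows from (E5). ∎

## 5. Algorithm

An attempt is valid whether or not its parameters are large enough. We may therefore search over them.

> **Algorithm 1.**
> **Input:** $\beta_0$, $K$, $\varepsilon$, $\delta$.
> 1. List the admissible pairs $(L,b)$ in nondecreasing order of $L^3b$.
> 2. For each pair in turn, perform one attempt with fresh randomness.
> 3. Stop at the first attempt that accepts, and return its $\hat\beta$.

**Theorem 5.1.** *(i) Under Assumptions 1 and 2, Algorithm 1 satisfies*
$$\mathbb P[\tau<\infty,\ f(\hat\beta)>\inf f+\varepsilon]\le\delta.$$

*(ii) If Assumptions 3 and 4 also hold, then*
$$\mathbb E[\tau]\le C\,n\,(K+\nu^2)\,\Lambda^8,\qquad\Lambda=\ln\frac{e\,n\kappa(K+\nu^2)}{\delta}.$$

*Proof.* (i) An admissible pair has $e^{-2L}\le e^{-L}\delta/b$. Sum the bound of Theorem 4.1 over the powers of two $L,b\ge2$.

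(ii) For $i\ge0$, let $L_i$ be the least power of two that is at least $C_1(\Lambda+i)$. Let $b_i$ be the least power of two that is at least $2^i(C_0+100)(K+\nu^2)L_i^4$. Then
$$\ln(n\kappa b_i/\delta)\le\Lambda+i+4\ln L_i+C.$$
Hence, for a large enough absolute constant $C_1$, the pairs $(L_i,b_i)$ are distinct, are admissible, and satisfy the hypotheses of Theorem 4.4. Each of their attempts accepts with probability at least $0.9$, independently of the past.

Let $q_i=L_i^3b_i\le C2^i(K+\nu^2)(\Lambda+i)^7$. At most $r+1$ pairs have $L^3b=2^r$. So all attempts up to and including $(L_i,b_i)$ use at most $Cnq_i\ln q_i$ calls. Therefore
$$\mathbb E[\tau]\le\sum_{i\ge0}10^{-i}\,Cnq_i\ln q_i\le Cn(K+\nu^2)\Lambda^8.\qquad∎$$

For Gaussian linear regression, (2.2) turns this bound into $n(1+\sigma^2/\varepsilon)$ up to logarithms. This matches the sample size given by the kSGD rate $n\sigma^2/k$ in [1], although Algorithm 1 is told neither $\sigma^2$ nor that the objective is quadratic. The eigenvalues of $Q$ and the initial error enter only through $\Lambda$.

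## 6. Complexity Comparison

The following lower bounds apply even to a method that is designed for the objective in question and starts at its minimizer. They therefore measure the cost of stopping alone. The second is in the spirit of Bahadur and Savage [17].

**Theorem 6.1.** *Let $K\ge3$, $\nu>0$, $f(x)=\varepsilon\|x\|_2$ and $\beta_0=0$, so that Assumption 3 holds with $\kappa=1$. Consider any justified method.*

*(i) If the noise is $N(0,(\nu\varepsilon/2)^2I)$, then Assumption 4 holds with this $\nu$, and $\mathbb E[\tau]\ge\frac1{12}n\nu^2\ln(1/\delta)$.*

*(ii) If the subgradients are exact, then $\mathbb E[\tau]\ge\frac12K\ln(1/\delta)$.*

*Proof.* We use the subgradient $0$ for a norm at its kink, and we may assume $\mathbb E[\tau]<\infty$. Consider a second problem that satisfies Assumptions 1 and 2 and is unbounded below. On it, a justified method stops with probability at most $\delta$.

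Let $D(x)$ be the Kullback–Leibler divergence from the first oracle to the second at $x$. Apply the chain rule and data processing to the event $\{\tau\le N\}$, and let $N\to\infty$. This gives the standard change of measure bound (see [18])
$$\mathbb E\sum_{t\le\tau}D(x_t)\ge\ln(1/\delta). \tag{6.1}$$

(i) A standard normal variable has $\psi_1$ norm at most $2$, and $\|x-y\|_2\le(\Delta(x)+\varepsilon)/\varepsilon$ for $y\in\Omega_\varepsilon$. So Assumption 4 holds. Let $e_1,\dots,e_n$ be the coordinate vectors, and give the same noise to the objectives
$$f_i(x)=\varepsilon\|x-x_ie_i\|_2-\varepsilon x_i/\sqrt n,$$
which are unbounded below. For $x\ne0$, the chosen subgradients of $\|x\|_2$ and $\|x-x_ie_i\|_2$ have squared distance at most $2x_i^2/\|x\|_2^2$. At $x=0$ they agree. Hence
$$\sum_i\|\nabla f_i(x)-\nabla f(x)\|_2^2\le2\varepsilon^2(2+1)=6\varepsilon^2,$$
and the $n$ divergences sum to at most $12/\nu^2$ at every $x$. Summing (6.1) over $i$ proves (i).

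(ii) Let the second oracle return $\nabla f(x)-2K\varepsilon e_1$ with probability $1/K$, and $\nabla f(x)$ otherwise. Its objective $f(x)-2\varepsilon x_1$ is unbounded below. Its noise has kurtosis $K+K/(K-1)-3\le K$. Here $D(x)=-\ln(1-1/K)\le2/K$, so (6.1) proves (ii). ∎

In addition, order $n$ exact gradients are needed in the worst case to minimize polynomially conditioned quadratics to polynomial accuracy [19]. Thus, for fixed $K\ge3$, neither term of $n(1+\nu^2)$ can be improved in general by more than logarithmic factors. Part (ii) shows that some restriction like Assumption 2 is needed. We do not claim that the product $nK$ is optimal.

| Method | Objectives | Must be known | Oracle calls, up to logarithms |
|---|---|---|---|
| kSGD [1] | linear regression | scale of $\sigma^2$, to interpret $\operatorname{tr}M_k$ | $n\sigma^2/\varepsilon$, asymptotically |
| Confidence sequences [4] | convex | radius, noise level | polynomial in the radius and noise level |
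| Confidence sequences [5] | strongly convex | strong convexity constant, noise level | inversely proportional to that constant |
| Algorithm 1 | convex, Assumptions 1–4 | kurtosis bound | $n(K+\nu^2)$ |

The other methods in the table have much cheaper iterations. Algorithm 1 needs approximate moments of a log-concave density in each round. Such approximations are usually obtained by sampling [15]. They require no oracle calls, and we have not analyzed their arithmetic cost.

## 7. Conclusion

In terms of oracle calls, and up to logarithmic factors, the two main properties of kSGD extend from linear regression to general convex objectives. A kurtosis bound suffices for a justified stop condition on the optimality gap. With a bounded $\varepsilon$-optimal set and subexponential noise as in Assumption 4, the method stops after about $n(K+\nu^2)$ calls, without knowing the curvature, the distance to the minimizer or the noise level. It remains open whether the same guarantee is possible with practical constants and with the $O(n^2)$ arithmetic per call of kSGD.

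## Appendix A. Some Probabilistic Estimates

**Lemma A.1.** *Under Assumptions 1 and 2, for a batch at any point and any fixed $y$,*
$$\mathbb P\big[\operatorname{Var}\langle\hat g,y\rangle>4\|y\|_V^2\big]\le e^{-b/(15K)}.$$

*Proof.* Let $v=\mathbb E\langle\xi,y\rangle^2$, which we may assume is positive. Let $Y_i=\frac12\langle g^{2i-1}-g^{2i},y\rangle^2$. These $b/2$ variables are independent and nonnegative, with $\mathbb EY_i=v$ and $\mathbb EY_i^2\le\frac12(K+3)v^2\le2Kv^2$. The event in question says that their average is below $v/4$.

Since $e^{-r}\le1-r+r^2/2$ for $r\ge0$, we have $\mathbb Ee^{-sY_i}\le\exp(-sv+Ks^2v^2)$ for $s\ge0$. Markov's inequality with $s=3/(8Kv)$ bounds the probability by $e^{-9b/(128K)}\le e^{-b/(15K)}$. ∎

**Lemma A.2.** *Let $s$ be a log-concave real random variable with standard deviation $\varsigma\le2\alpha^2$ and $|\mathbb Es|\le\alpha\varsigma/32$. Then*
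$$\mathbb E\exp(-s-\alpha|s|)\le e^{-\alpha\varsigma/16}.$$

*Proof.* The case $\varsigma=0$ is trivial. Otherwise let $X=(s-\mathbb Es)/\varsigma$. A log-concave variable with mean $0$ and variance $1$ has density at most $1$ and satisfies $\mathbb P[|X|>r]\le e^{1-r}$ [15, Lemmas 5.5 and 5.17]. Hence $\mathbb E|X|\ge1/4$ and $\mathbb E[X^2e^{|X|/2}]\le16e\le44$.

Using $e^r\le1+r+\frac12r^2e^{|r|}$, we obtain
$$\mathbb E\exp(-\varsigma X-\alpha\varsigma|X|)\le1-\alpha\varsigma/4+88\varsigma^2\le e^{-\alpha\varsigma/8}.$$
Restoring the mean changes the exponent by at most $2|\mathbb Es|\le\alpha\varsigma/16$. ∎

**Lemma A.3.** *Let $E\subset\mathbb R^n$ be a symmetric convex body and $T\ge2n$. Let $X_1,\dots,X_T$ be adapted random vectors such that, for every $u\in E$, $\langle X_t,u\rangle$ has $\psi_1$ norm at most $1$ given the past. Then, with probability at least $1-e^{-T}$,*
$$\max_{u\in E}\sum_t|\langle X_t,u\rangle|\le6T .$$

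*Proof.* For fixed $u\in E$, $\mathbb E\exp(\sum_t|\langle X_t,u\rangle|)\le2^T$. So the sum exceeds $3T$ with probability at most $2^Te^{-3T}$. In the norm whose unit ball is $E$, the set $E$ has a $1/2$-net of at most $5^n$ points. The maximum of a seminorm over $E$ is at most twice its maximum over this net. Finally, $5^n2^Te^{-3T}\le e^{-T}$. ∎
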